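# How Much Can Random Projection Save in Dynamically Private SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

Private SGD adds noise to all $d$ coordinates of a gradient. D2P2-SGD (Jiang et al., 2025) instead adds time-varying noise to a $p$-dimensional Gaussian sketch, with the aim of replacing $\sqrt d$ by $\sqrt p$ in the cost of privacy. We determine the largest saving in sample size that such sketches can bring on any loss, comparing the best method that uses them with the best method that uses noisy full gradients. For $p\ge\ln d$ and excess risk $\alpha$, the answer is $\Theta(\min\{1/\alpha,\sqrt{d/p}\})$ for convex losses and $\Theta(\sqrt{d/p})$ for non-convex losses. The convex bound is attained by a smooth loss on which projection and dynamic noise help only in combination. On this loss, projection with constant or decreasing noise improves on standard private SGD by at most a logarithmic factor, while projection with two alternating noise levels achieves the full saving.

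## 1 Introduction

Differentially private SGD (DPSGD) reaches excess risk $\alpha$ on a convex Lipschitz loss with about $\sqrt d/(\alpha\varepsilon)$ records (Bassily et al., 2014). Jiang et al. (2025) propose to lower this cost by combining automatic clipping, a fresh random projection at each step, and a noise variance that decays as $1/k$.

Their Appendix A.5 arrives at a privacy error with $\sqrt p$ in place of $\sqrt d$. It does so by letting the accountant's constant $C_2$ depend on $n,\varepsilon,p$ and the number of steps. No such bound holds for all convex losses, with or without constraints (Bassily et al., 2014; Song et al., 2021). Worst-case lower bounds, however, leave open what projection can do for a particular loss.

**Related Works.** Random projection of features gives dimension-free guarantees for linear predictors (Nguyen et al., 2020; Arora et al., 2022; Wang et al., 2025), and Kasiviswanathan (2021) projects gradients. These are upper bounds. They do not show that projection is needed, and unprojected DPSGD can itself be dimension-free (Song et al., 2021; Li et al., 2022). Hu et al. (2026) study the privacy supplied by the randomness of a projection, whereas our matrices are public. Acharya et al. (2021) and Menart and Nikolov (2025) prove lower bounds for restricted gradient oracles. We know of no earlier result that separates projected gradients from every use of unprojected ones, or that gives a dimension-free bound on this separation for every convex loss. Appendix A.1 credits the techniques we borrow.

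We therefore ask:

> *On the most favorable loss, and with the best noise schedule and update rule, how many records can random projection save?*

**Contributions.**

1. We prove a ceiling. Projection saves at most a factor $O(\sqrt{d/p})$ in sample size. For convex losses it also saves at most $O(1/\alpha)$, however large $d$ is.
2. We construct a smooth convex loss that attains the ceiling when $p\ge\ln d$. The projected method succeeds on every dataset and uses the clipping rule and sketches of D2P2-SGD. Table 1 shows that it needs both projection and a noise level that rises at some point.
3. We show that without convexity the factor $\sqrt{d/p}$ is attained at constant accuracy.

*Table 1: Budget $\Lambda=\sum_k\sigma_k^{-2}$ on the loss of Theorem 3. Sample size scales as $\sqrt\Lambda/\varepsilon$. The lower bounds allow any update rule.*

| Projection | Noise schedule | Includes | Budget |
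|---|---|---|---|
| No | Arbitrary | DPSGD, D2P-SGD | $\Omega(d/\alpha^2)$ |
| Yes | Non-increasing | DP2-SGD, D2P2-SGD | $\Omega\big(d/(\alpha^2\ln(1/\alpha))\big)$ |
| Yes | Two alternating levels | Algorithm 2 | $O\big(d+(p+\ln d)/\alpha^2\big)$ |

## 2 Problem Formulation and Preliminaries

Given records $D_1,\dots,D_n$, we minimize $f(x)=\frac1n\sum_i\ell(x;D_i)$ over the unit ball $\mathbb B\subset\mathbb R^d$. The *excess risk* of an output $\hat x\in\mathbb B$ is $\mathbb Ef(\hat x)-\min_{\mathbb B}f$.

**Assumption 1.** The functions $\ell(\cdot\,;D_i)$ are $1$-Lipschitz on $\mathbb R^d$ and $L$-smooth for some finite $L$.

For $G$-Lipschitz losses on a ball of radius $R$, read $\alpha$ as the excess risk divided by $GR$. We write $c,C$ for positive universal constants, and $\|\cdot\|$ for the Euclidean or operator norm.

**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal M(D)\in Y]\le e^\varepsilon\Pr[\mathcal M(D')\in Y]+\delta$ for every event $Y$ and all datasets $D,D'$ that differ in one record.

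We use the following standard facts, in which $\chi_r^2$ is a chi-square variable with $r$ degrees of freedom.

**Lemma 1.**

- (a) (Davidson and Szarek, 2001.) For a standard Gaussian $m\times r$ matrix with $m\ge r$, each of $s_{\max}\le\sqrt m+\sqrt r+t$ and $s_{\min}\ge\sqrt m-\sqrt r-t$ fails with probability at most $e^{-t^2/2}$.
- (b) (Laurent and Massart, 2000; Gaussian concentration.) $\Pr[\chi_r^2\le(1-2b)r]\le e^{-b^2r}$ and $\Pr[\chi_r\ge(1+b)\sqrt r]\le e^{-b^2r/2}$.
- (c) (Anderson, 1955.) If $X$ is Gaussian with any mean and covariance $\succeq v^2I_r$, then $\Pr[\|X\|\le t]\le\Pr[v\chi_r\le t]$.
- (d) (Donsker–Varadhan.) $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^F$.
- (e) (Moreau.) If $h$ is convex and $G$-Lipschitz, then $\tilde h(\omega)=\min_{\omega'}\{h(\omega')+\|\omega-\omega'\|^2/(2\lambda)\}$ is convex, $G$-Lipschitz and $1/\lambda$-smooth. Moreover, $\nabla\tilde h(\omega)=g$ if and only if $g\in\partial h(\omega-\lambda g)$.

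## 3 Algorithm and Main Results

### 3.1 Algorithmic Frameworks

Algorithm 1 keeps the way D2P2-SGD accesses its data and leaves everything else free.

**Algorithm 1: A noisy gradient method with budget $\Lambda$.** Repeat lines 1–3 for a bounded number of steps.

1. Using past releases and its own coins, the method chooses a point $x_k\in\mathbb R^d$, a batch $\mathcal B_k$, a noise level $\sigma_k>0$, and a clipping rule $c_k:[0,1]\to\mathbb R$ with $t|c_k(t)|\le1$.
2. Let $g_k$ be the average of $c_k(\|\nabla\ell(x_k;D_i)\|)\,\nabla\ell(x_k;D_i)$ over $i\in\mathcal B_k$. Thus $\|g_k\|\le1$.
3. An **isotropic** method receives $g_k+\mathcal N(0,\sigma_k^2I_d)$. A **projected** method receives a fresh standard Gaussian matrix $A_k\in\mathbb R^{d\times p}$ and the sketch $A_k^\top g_k/\sqrt p+\mathcal N(0,\sigma_k^2I_p)$.

The method then outputs any $\hat x\in\mathbb B$. Every run must satisfy $\sum_k\sigma_k^{-2}\le\Lambda$.

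Automatic clipping (Bu et al., 2023) is the rule $c_k(t)=1/(t+\gamma)$. Isotropic methods include DPSGD with any clipping threshold and noise schedule, followed by momentum, Adam or any other post-processing. Small batches are charged no more than full ones, which only strengthens our lower bounds.

Let $\Lambda_p(\ell,\alpha)$ be the infimum of the budgets with which a projected method has excess risk at most $\alpha$ on **every** dataset of size $n$. Define $\Lambda_{\rm iso}$ in the same way for isotropic methods, and $\Lambda_p^{\downarrow}$ for projected methods with $\sigma_1\ge\sigma_2\ge\cdots$. Throughout, $1\le p\le d$.

Since $\mathbb E\|A^\top\Delta\|^2=p\|\Delta\|^2$, both kinds of release satisfy

$$\mathrm{KL}(\text{release from }g\,\|\,\text{release from }g')=\frac{\|g-g'\|^2}{2\sigma^2}.\tag{1}$$

An argument that uses only these divergences therefore cannot separate them. Our separation uses the shape of the posterior. Isotropic noise reduces uncertainty about a vector equally in all directions, while a precise sketch removes much of it in a few directions. The next lemma extracts those directions.

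**Lemma 2.** Let $B\in\mathbb R^{m\times(r+1)}$ be standard Gaussian, let $\rho\in\mathbb R^m$, and let $w=B^\top\rho+\mathcal N(0,\nu^2I)$ with $\nu>0$. Let the columns of $O=O(w)$ be an orthonormal basis of $w^\perp$. Then $BO$ is independent of $w$, and its $r$ columns are independent $\mathcal N(0,\Sigma)$ vectors, where

$$\Sigma=I-\frac{\rho\rho^\top}{\|\rho\|^2+\nu^2}.$$

*Proof.* Gaussian regression gives $B=\rho w^\top/(\|\rho\|^2+\nu^2)+Z$, where $Z$ is independent of $w$ and has independent $\mathcal N(0,\Sigma)$ columns. Hence $BO=ZO$, which has the stated law for every fixed $w$. ∎

Our hard loss reveals a record only faintly, unless the query names directions that are unusually close to orthogonal to that record. Lemma 2 produces such directions cheaply, and an isotropic method cannot find them.

### 3.2 Main Results

The remaining proofs are in the appendix. We first relate the budget to privacy.

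**Theorem 1 (Privacy).** Let $\varepsilon\le1$ and $\delta\le1/e$. The entire transcript of a full-batch projected method, including its matrices, is $(\varepsilon,\delta)$-differentially private if

$$n\ge\frac7\varepsilon\sqrt{\Lambda\ln(1/\delta)\max\{1,\ln(1/\delta)/p\}}.$$

For an isotropic method, the same holds with the maximum replaced by $1$.

When $p\ge\ln(1/\delta)$, the accountant thus treats the two kinds of method alike. A factor $\Gamma^2$ in budget is a factor $\Gamma$ in sample size.

**Theorem 2 (Ceiling).** Let Assumption 1 hold.

- (a) If $\ell$ is convex, then $\Lambda_{\rm iso}(\ell,2\alpha)\le(2/\alpha^2)\,\Lambda_p(\ell,\alpha)$.
- (b) For any $\ell$ and $\alpha\ge e^{-d}$, we have $\Lambda_{\rm iso}(\ell,2\alpha)\le(32d/p)\,\Lambda_p(\ell,\alpha)$.

**Theorem 3 (Separation for convex functions).** Let $d\ge C$ and $1/d\le\alpha\le1/32$. There is a convex loss satisfying Assumption 1 such that, for every $p$ and every even $n$,

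$$\Lambda_{\rm iso}(\ell,2\alpha)\ge\frac{cd}{\alpha^2},\qquad
\Lambda_p^{\downarrow}(\ell,2\alpha)\ge\frac{cd}{\alpha^2\ln(1/\alpha)},\qquad
\Lambda_p(\ell,\alpha)\le C\Big(d+\frac{p+\ln d}{\alpha^2}\Big).$$

The upper bound uses full batches, two noise levels, and automatic clipping with any $\gamma\in(0,1]$. One can take $L=6$ if $d$ is replaced by $d/\ln^2d$ in the two lower bounds.

Suppose $p\ge\ln d$ and $\alpha\le\sqrt{p/d}$. Up to factors in $\ln(1/\delta)$, the sample size on this loss falls from $\sqrt d/(\alpha\varepsilon)$ to $\sqrt p/(\alpha\varepsilon)$, which is the improvement that D2P2-SGD aims for. The middle inequality shows that a decreasing schedule cannot deliver it here, whatever the update rule.

**Theorem 4 (Separation for non-convex functions).** Let $d\ge C$. There is a loss satisfying Assumption 1 such that, for every $p$ and every even $n$,

$$\Lambda_{\rm iso}(\ell,\tfrac1{16})\ge cd^2,\qquad
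\Lambda_p^{\downarrow}(\ell,\tfrac1{16})\ge\frac{cd^2}{\ln d},\qquad
\Lambda_p(\ell,\tfrac1{32})\le Cd(p+\ln d).$$

For a family of losses satisfying Assumption 1, call its *largest saving* the least $\Gamma$ such that $\Lambda_{\rm iso}(\ell,2\alpha)\le\Gamma^2\Lambda_p(\ell,\alpha)$ for all of its members and all $n$.

**Corollary 1.** Let $d\ge C$, $\ln d\le p\le d$ and $e^{-d}\le\alpha\le1/32$. The largest saving is

$$\Theta\big(\min\{1/\alpha,\sqrt{d/p}\}\big)\ \text{ over convex losses},\qquad\Theta\big(\sqrt{d/p}\big)\ \text{ over all losses}.$$

For $p<\ln d$, these expressions are correct within a factor $O(\sqrt{\ln d})$.

**Limitation.** The separations compare ways of accessing gradients. They do not constrain algorithms that read records directly or rescale individual coordinates before clipping. The losses are built for the purpose, and the constants are very large. The reduction in Theorem 2(a) need not be efficient. Theorem 4 concerns excess risk, and we leave the corresponding question for gradient norms open.

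## 4 Conclusions and Broader Impacts

Random projection can replace $\sqrt d$ by $\sqrt p$ in the cost of privacy, and it can save no larger factor. For convex losses, the full saving is possible only at accuracy $\alpha=O(\sqrt{p/d})$. At any fixed accuracy, an isotropic method comes within a constant factor in every dimension. The examples also give a precise sense in which projection and dynamic noise work together, and they suggest studying schedules that raise the noise as well as lower it.

## A Appendix

### A.1 Additional Related Works

Theorem 1 is a routine moments-accountant calculation (Abadi et al., 2016), with adaptive noise handled as in Feldman and Zrnic (2021). Theorem 2(a) combines exponential weights (see van der Hoeven et al., 2018) with the idea of using an algorithm's output on a fixed input as a prior (Beimel et al., 2013). A similar factor $1/\alpha$ appears in instance-optimal query release (Błasiok et al., 2019).

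Hiding information at an address that only the stronger model can compute is the cheat-sheet idea of Aaronson et al. (2016). Convex losses with exponentially many record-dependent affine pieces appear in Feldman (2016). Marsden et al. (2022) use functions that are informative only at queries nearly orthogonal to a hidden matrix. The law in Lemma 2 is the negatively spiked model of Bandeira et al. (2020).

### A.2 Proof for privacy guarantee

*Proof of Theorem 1.* Put $\lambda=1+2\ln(1/\delta)/\varepsilon\le3\ln(1/\delta)/\varepsilon$. On a common history, neighboring datasets give vectors $g_k$ whose difference $\Delta_k$ has norm at most $2/n$. Let $a_k=\lambda(\lambda-1)\|\Delta_k\|^2/\sigma_k^2$. In the projected case, the hypothesis gives

$$\sum_ka_k\le\frac{24\Lambda\ln^2(1/\delta)}{\varepsilon^2n^2}\le\tfrac12\min\{p,\ln(1/\delta)\}.$$

Given the history, the $(\lambda-1)$-th moment of the likelihood ratio of step $k$ is

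$$\mathbb E\exp\big(a_k\chi_p^2/(2p)\big)=(1-a_k/p)^{-p/2}\le e^{a_k}.$$

In the isotropic case this moment is $e^{a_k/2}$, and $\sum_ka_k\le\frac12\ln(1/\delta)$.

Each $a_k$ is determined by the history. Dividing by $e^{a_k}$ at each step therefore gives a supermartingale, and the full likelihood ratio has $(\lambda-1)$-th moment at most $\delta^{-1/2}$. By Markov's inequality, it exceeds $e^\varepsilon$ with probability at most $\delta^{-1/2}\delta^2\le\delta$. ∎

### A.3 Proof for the ceiling

*Proof of Theorem 2.* Fix a projected method with budget $\Lambda$ and excess risk at most $\alpha$.

**(a)** Let $P_D$ be its output law on dataset $D$, and let $P_0$ be its output law when every $g_k$ is replaced by zero. By (1) and the chain rule, $\mathrm{KL}(P_D\|P_0)\le\Lambda/2$. By convexity, the mean $x_D$ of $P_D$ has excess risk at most $\alpha$.

The function $\Phi(\theta)=\ln\mathbb E_{X\sim P_0}e^{\langle\theta,X\rangle}$ does not depend on the data. Since $X\in\mathbb B$, we have $\nabla\Phi\in\mathbb B$ and $\nabla^2\Phi\preceq I$. Lemma 1(d) gives

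$$\Phi(\theta)\ge\langle\theta,x_D\rangle-\Lambda/2.\tag{2}$$

Let $\Lambda'=2\Lambda/\alpha^2$, $K=\lceil\Lambda'\rceil$, $\sigma^2=K/\Lambda'\ge1$ and $\tau=\alpha/(2\sigma^2)$. Starting from $\theta_1=0$, run

$$x_k=\nabla\Phi(\theta_k),\qquad\theta_{k+1}=\theta_k-\tau(\nabla f(x_k)+\sigma\zeta_k),\qquad\zeta_k\sim\mathcal N(0,I).$$

This is an isotropic method with budget $\Lambda'$. Jensen's inequality and the Hessian bound give

$$\mathbb E_{\zeta_k}\Phi(\theta_{k+1})\le\Phi(\theta_k-\tau\nabla f(x_k))+\frac{\tau^2\sigma^2}2\le\Phi(\theta_k)-\tau\langle\nabla f(x_k),x_k\rangle+\tau^2\sigma^2.$$

Sum over $k$ and apply (2) to $\theta_{K+1}$. We obtain

$$\frac1K\sum_k\mathbb E\langle\nabla f(x_k),x_k-x_D\rangle\le\frac{\Lambda}{2\tau K}+\tau\sigma^2=\alpha.$$

By convexity, the average of the $x_k$ has excess risk at most $2\alpha$.

**(b)** To simulate step $k$, draw $A_k$ and request an isotropic release at noise level $\sigma_k\sqrt p/\|A_k\|$. Multiply it by $A_k^\top/\sqrt p$. The resulting noise has covariance $\preceq\sigma_k^2I_p$, so adding independent Gaussian noise reproduces the sketch exactly. The total budget is $(\Lambda/p)S$, where

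$$S=\sum_k\pi_k\|A_k\|^2,\qquad\pi_k=\sigma_k^{-2}/\Lambda.$$

By Lemma 1(a), $\|A_k\|^2\le8d+2Z^2$ for a variable $Z\ge0$ with $\Pr[Z>t]\le e^{-t^2/2}$. Hence $\mathbb Ee^{\|A_k\|^2/8}\le2e^d\le e^{2d}$. Each weight $\pi_k$ is chosen before $A_k$, so Jensen's inequality bounds the conditional mean of $e^{\pi_k\|A_k\|^2/8}$ by $e^{2d\pi_k}$. Since $\sum_k\pi_k\le1$, we get $\mathbb Ee^{S/8}\le e^{2d}$ and $\Pr[S>32d]\le e^{-2d}$.

Stop and output $0$ if the budget is about to exceed $32d\Lambda/p$. This adds at most $e^{-2d}\le\alpha$ to the excess risk. ∎

### A.4 Construction of the loss

The parameters are a signal strength $\beta\in[1/d,1]$, an integer $m\in[\sqrt d,d/4]$, and a switch $\iota\in\{0,1\}$. Fix

$$\eta=\tfrac1{100},\qquad b=\eta^2/700,\qquad T=401,\qquad r=\lceil4b^{-2}\ln d\rceil.$$

Asymptotic notation refers to $d\to\infty$, uniformly in all other parameters. A record is a pair $(j,s)$ with $j=\pm1$ and $s$ a unit vector in $\mathbb R^m$. Write

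$$x=(t,y,z,u)\in\mathbb R\times\mathbb R^m\times\mathbb R^m\times\mathbb R^q,\qquad q=d-2m-1\ge d/3.$$

**Keys.** A *key* is an $m\times r$ matrix $U$ with entries in $(b/\sqrt m)\mathbb Z\cap[-m,m]$ and $s_{\min}(U)\ge(1-b)\sqrt m$. The vector $s$ *accepts* $U$ if

$$\|U^\top s\|\le(1-5b)\sqrt r.$$

**Addresses.** Assign a distinct unit vector $e\in\mathbb R^q$, called an *address*, to each list of at most $T$ keys. The vector $s$ accepts $e$ if it accepts some key on the list. Choose $\kappa\in(0,1/16]$ so that distinct addresses are at distance at least $4\sqrt\kappa$.

There are $\exp(O(m\ln^2d))$ lists. A spherical cap $\{\langle e,\cdot\rangle\ge1/2\}$ has measure at most $e^{-q/8}$, so a maximal $1$-separated set has at least $e^{q/8}$ points. Thus $\kappa=1/16$ is possible when $m\le cd/\ln^2d$.

**The loss.** Let $h_0(z,u)=\|z\|+\|u\|$ and

$$h_s(z,u)=\max\Big\{h_0(z,u),\ \max_{e\text{ accepted by }s}\big[\langle s,z\rangle+(1+2\kappa)\langle e,u\rangle-\kappa\big]\Big\}.$$

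These functions are convex and $2$-Lipschitz. Let $\tilde h_0,\tilde h_s$ be their Moreau envelopes with $\lambda=\kappa/3$.

Let $\varphi$ be a smooth odd function that vanishes on $[-\eta/2,\eta/2]$, with $0\le\varphi'\le1$ and $\varphi'=1$ outside $[-\eta,\eta]$. Then $|\varphi(a)-a|\le\eta$. Let $\psi:\mathbb R^m\to[0,1]$ be smooth, equal to $1$ for $\|y\|\le1$ and to $0$ for $\|y\|\ge2$, with $\|\nabla\psi\|\le2$. Define

$$\ell(x;j,s)=\tfrac18\Big[-jt-\beta\langle s,y\rangle+\tilde h_s(z,u)-\iota\,\psi(y)\varphi(\langle s,y\rangle)\Big].\tag{3}$$

The gradient norm lies between $1/8$ and $(\sqrt6+5)/8<1$, and Assumption 1 holds. For $\iota=0$, the loss is convex and $3/(8\kappa)$-smooth.

**Lemma 3.**

- (a) $\tilde h_s\ge0$, $\tilde h_s(0)=0$ and $\nabla\tilde h_s(0)=0$.
- (b) Each point $\omega=(z,u)$ determines at most one address $e(\omega)$, independently of $s$, such that $\nabla\tilde h_s(\omega)=\nabla\tilde h_0(\omega)$ unless $s$ accepts $e(\omega)$.
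- (c) For an address $e$, the gradient $\nabla\tilde h_s(0,e)$ equals $(s,(1+2\kappa)e)$ if $s$ accepts $e$, and $(0,e)$ otherwise.

*Proof.* Part (a) follows from $h_s\ge0=h_s(0)$.

For (b), let $g=\nabla\tilde h_0(\omega)$ and $(z',u')=\omega-\lambda g$. Suppose $h_s=h_0$ at $(z',u')$. Since $h_s\ge h_0$, the vector $g$ is a subgradient of $h_s$ there, and Lemma 1(e) gives $\nabla\tilde h_s(\omega)=g$. Otherwise, some accepted address satisfies $(1+2\kappa)\langle e,u'\rangle>\|u'\|$. This forces $u'\ne0$ and $\big\|e-u'/\|u'\|\big\|<2\sqrt\kappa$. At most one address has this last property, and we call it $e(\omega)$.

For (c), note that $\nabla\tilde h_0(0,e)=(0,e)$ and that the address determined by $(0,e)$ is $e$. This settles the case of rejection.

If $s$ accepts $e$, put $g=(s,(1+2\kappa)e)$ and $a=1-\lambda(1+2\kappa)$. At $(0,e)-\lambda g=(-\lambda s,ae)$, the affine piece of $e$ is the largest affine piece. It exceeds $h_0$ by $2\kappa a-\kappa-2\lambda\ge\kappa-3\lambda=0$. Hence $g$ is a subgradient there, and Lemma 1(e) applies. ∎

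### A.5 The projected algorithm

Write $\bar j$ and $\bar s$ for the means of the two parts of the records.

**Lemma 4.** There is a projected method with budget $C(m+(p+\ln d)/\beta^2)$ that, on every dataset, computes $\theta_0\in\mathbb R$ and $v\in\mathbb R^m$ with

$$\mathbb E\big[\,|\theta_0-\bar j/\beta|+\|v-\bar s\|\,\big]\le11\eta.$$

*Proof.* Use full batches and automatic clipping with $\gamma\le1$. By Lemma 3, there are known numbers $C_0,C_1\ge1/16$ with the following properties.

- At $x=0$, the clipped mean is $g=-C_0(\bar j,\beta\bar s,0,0)$.
- At $x=(0,0,0,e)$, the $z$-block of $g$ is $C_1v_W$. Here $W$ is the set of records that accept $e$, and $v_W=\frac1n\sum_{i\in W}s_i$.

*Readings.* Query one point $N$ times with $\sigma=1$, multiply each sketch by $A_k/\sqrt p$, and average. Coordinate $i$ of the result has mean $g_i$ and variance

$$\frac{1+(\|g\|^2+g_i^2)/p}{N}\le\frac3N.$$

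A budget $O(\beta^{-2})$ therefore gives $\theta_0$ with $\mathbb E(\theta_0-\bar j/\beta)^2\le\eta^3$. A budget $O(m)$ estimates $v_W$ to within $\eta/4$, except with probability $\eta/T$. We project this estimate onto the unit ball, which cannot increase its error.

*Precise sketches.* Given $\theta_0$ and $v$, query the origin $\lceil(r+1)/p\rceil$ times with $\sigma=C_0\beta\eta/\sqrt p$, and keep $r+1$ of the released coordinates. This costs $O((p+r)/\beta^2)$.

Multiply each coordinate by $-\sqrt p/(C_0\beta)$. Then subtract the inner product of $(\theta_0,v)$ with the $(t,y)$-part of the corresponding matrix column. Conditionally on the past, the result is

$$w=B^\top\rho+\mathcal N(0,\nu^2I),\qquad\rho=\bar s-v,\qquad\nu^2=\eta^2+(\theta_0-\bar j/\beta)^2.$$

The matrix $B$ consists of the $y$-parts of the columns. It is known, standard Gaussian, and independent of the noise term.

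**Algorithm 2.** Read $\theta_0$. Start with $v=0$ and an empty list of keys. Repeat at most $T$ times:

1. Take a precise sketch $(B,w)$. Stop if $\|w\|^2\le6\eta^2(r+1)$.
2. Form $BO$ as in Lemma 2, and round its entries to the nearest multiples of $b/\sqrt m$ to obtain $U$.
3. Stop if $U$ is not a key. Otherwise append it to the list.
4. Replace $v$ by a reading of $v_W$ at the address of the list.

The budget is as claimed. We next show that each round either stops with an accurate $v$ or enlarges $W$.

Suppose $|\theta_0-\bar j/\beta|\le\eta$, so that $\eta^2\le\nu^2\le2\eta^2$. Suppose also that $\|v-v_W\|\le\eta/4$ at the start of the round. With probability $1-o(1)$, the quantity $\|w\|^2/(r+1)$ is within a factor $2$ of $\|\rho\|^2+\nu^2$. In that case, stopping in line 1 implies $\|\rho\|\le4\eta$, and continuing implies $\|\rho\|>\eta$.

Consider a round that continues, and put $\hat\rho=\rho/\|\rho\|$. Then

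$$\frac1n\sum_{i\notin W}\langle s_i,\hat\rho\rangle=\langle\bar s-v_W,\hat\rho\rangle\ge\frac{3\eta}4.$$

So at least $\eta n/2$ records outside $W$ satisfy $\langle s_i,\hat\rho\rangle\ge\eta/4$. For each of them,

$$s_i^\top\Sigma s_i\le1-\eta^2/48\le(1-7b)^2.$$

By Lemmas 2 and 1(b), $\|(BO)^\top s_i\|\le(1-6b)\sqrt r$ except with probability $d^{-2}$. Rounding changes the matrix by at most $b\sqrt r/2$ in Frobenius norm, so such a record passes the acceptance test for $U$. By Markov's inequality, at least half of these records pass, with probability $1-o(1)$.

The component of $BO$ orthogonal to $\rho$ is a standard Gaussian $(m-1)\times r$ matrix, and $r=o(m)$. All entries of $BO$ are centered Gaussians of variance at most $1$. Lemma 1(a) and a union bound over the entries show that $U$ is a key with probability $1-o(1)$.

On these events, each continuing round adds at least $\eta n/4$ records to $W$. Since $T>4/\eta$, the algorithm then stops in line 1 with $\|v-\bar s\|\le4\eta$.

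The total failure probability is at most $3\eta$: one $\eta$ for $\theta_0$, one for the readings, and one for the $o(1)$ terms. We always have $\|v-\bar s\|\le2$. The expected error is therefore at most $\eta+4\eta+6\eta$. ∎

### A.6 The lower bound

**Lemma 5.** Let $n$ be even, let $\xi\sim\mathcal N(0,I_m)$ and $s=\xi/\|\xi\|$, and let the records be $((-1)^i,s)$. The $y$-block of the output satisfies $\mathbb E\langle s,\hat y\rangle\le1/4$ for

- every isotropic method with $\Lambda\le cm/\beta^2$, and
- every projected method with non-increasing noise and $\Lambda\le cm/(\beta^2\ln(2/\beta))$.

*Proof.* Fix the method's coins. Take $c$ small enough that $\beta^2\Lambda\le bm/8$. In particular, $\Lambda\le d^3$.

Put $H=64/b$. Call a projected step *fine* if $p\sigma_k^2<H\beta^2$. Call every other step, including every isotropic step, *coarse*. Under either hypothesis, all coarse steps precede all fine steps.

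Call step $k$ *open* if $s$ accepts $e(z_k,u_k)$, or if $\|y_k\|<2$ and $|\langle s,y_k\rangle|>\eta/2$. If the step is not open, Lemma 3(b) shows that record $(j,s)$ has gradient $\frac18(-j,-\beta s,\nabla\tilde h_0(z_k,u_k))$. The norm of this vector is at least $1/8$ and does not depend on $(j,s)$. Consequently,

$$g_k=g_k^0-a_k(0,s,0,0),\qquad|a_k|\le\beta,\tag{4}$$

where $g_k^0$ and $a_k$ are determined by the history. The right side of (4) is defined, and has norm at most $1$, whether or not the step is open.

Let $P$ be the true joint law of $\xi$ and the transcript. Define a second law $Q$ by answering coarse steps from the vector $g_k^0-a_k(0,\xi/\sqrt m,0,0)$, and answering fine steps truthfully.

**Step 1: Under $Q$, the posterior stays nearly isotropic during the coarse steps.** Before coarse step $k$, the posterior of $\xi$ is $\mathcal N(\mu_k,V_k)$ with $V_k=(I+J_k)^{-1}$, where

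$$J_k=\sum_{i<k}\frac{a_i^2}{m\sigma_i^2}I\quad\text{(isotropic)},\qquad
J_k=\sum_{i<k}\frac{a_i^2}{mp\sigma_i^2}B_iB_i^\top\quad\text{(projected)}.$$

Here $B_i$ is the $y$-block of $A_i$. Let $J\succeq J_k$ be the sum over all coarse steps. In the isotropic case, $\|J\|\le b$.

In the projected case, fix a unit vector $v$. Then $m\,v^\top Jv=\sum_i\lambda_iX_i$, where each $X_i$ is a fresh $\chi_p^2$ variable. The weights $\lambda_i=a_i^2/(p\sigma_i^2)$ are determined by the history, with $\lambda_i\le1/H$ and $\sum_ip\lambda_i\le bm/8$. The conditional mean of $e^{H\lambda_iX_i/4}$ is at most $e^{Hp\lambda_i/2}$, so

$$Q[v^\top Jv>b/2]\le e^{-Hbm/8+Hbm/16}=e^{-4m}.$$

A union bound over a $1/4$-net of size at most $9^m$ gives $Q[\|J\|>b]\le e^{-m}$.

To control the posterior mean, consider the mean-one martingale

$$\mathbb E_Q\big[e^{\langle\theta,\xi\rangle-\|\theta\|^2/2}\mid\text{history}\big]=e^{\langle\theta,\mu_k\rangle-\theta^\top(I-V_k)\theta/2},$$

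and average it over $\theta\sim\mathcal N(0,I/b)$. When $\|J_k\|\le b$, we have $I-V_k\preceq bI$, so the average is at least $2^{-m/2}e^{\|\mu_k\|^2/(4b)}$. By the maximal inequality, the probability that some such step has $\|\mu_k\|^2>2bm$ is at most $(2/e)^{m/2}$.

Thus, outside an event $E$ of probability $e^{-\Omega(m)}$, we have $\big|\|\xi\|/\sqrt m-1\big|\le b$, and every coarse step satisfies

$$(1-b)I\preceq V_k\preceq I,\qquad\|\mu_k\|\le\sqrt{2bm}\le\eta\sqrt m/16.\tag{5}$$

**Step 2: Under $Q$, coarse steps are rarely open.** Outside $E$, an open step requires one of the following.

1. One of at most $T$ keys, determined by the history, satisfies $\|U^\top\xi\|\le(1-4b)\sqrt{rm}$.
2. $|\langle\xi,y_k\rangle|>\eta\sqrt m\,\|y_k\|/8$.

Condition on a history that satisfies (5). For each key, $U^\top V_kU\succeq(1-b)^3mI\succeq(1-2b)^2mI$. By Lemma 1(b) and (c), the first event has probability at most

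$$T\Pr[\chi_r\le(1-2b)\sqrt r]\le Te^{-b^2r}\le Td^{-4}.$$

The second has probability at most $2e^{-\eta^2m/512}$. Each $\sigma_k$ is determined by the history, and $\sum_k\sigma_k^{-2}\le\Lambda$ on every run. Therefore

$$\mathbb E_Q\sum_{k\text{ coarse}}\sigma_k^{-2}\mathbf 1\{k\text{ open}\}\le\Lambda\big(Q[E]+Td^{-4}+2e^{-\eta^2m/512}\big)=o(1).$$

**Step 3: $P$ is close to $Q$.** At a coarse step, the vectors used by $P$ and $Q$ differ in norm by at most $2\cdot\mathbf 1\{k\text{ open}\}+\beta\|s-\xi/\sqrt m\|$. At a fine step they agree. Also,

$$\mathbb E\|s-\xi/\sqrt m\|^2\le\mathbb E(1-\|\xi\|^2/m)^2=2/m.$$

By (1) and the chain rule, $\mathrm{KL}(Q\|P)\le o(1)+2\beta^2\Lambda/m\le b$. Pinsker's inequality bounds the total variation distance by $\sqrt{b/2}$.

**Step 4: Under $Q$, the transcript says little about $\xi$.** Define a law $Q_0$ under which the transcript is independent of $\xi$. It answers coarse steps from $g_k^0$. It answers fine steps with a fresh matrix and an independent $\mathcal N(0,(\sigma_k^2+1/p)I_p)$ vector.

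By (1), the coarse steps contribute at most $\beta^2\Lambda/2$ to $\mathrm{KL}(Q\|Q_0)$. After averaging over $A_k$, a fine step contributes

$$\frac p2\ln\Big(1+\frac1{p\sigma_k^2}\Big)+\frac{p\sigma_k^2+\|g_k\|^2}{2(\sigma_k^2+1/p)}-\frac p2
\le\frac p2\ln\Big(1+\frac1{p\sigma_k^2}\Big)
\le\frac{H\beta^2\ln(2/\beta)}{\sigma_k^2}.$$

The last inequality holds because $a\ln(1+1/a)$ is increasing and $p\sigma_k^2<H\beta^2$. For small enough $c$, either hypothesis now gives $\mathrm{KL}(Q\|Q_0)\le bm$.

Under $Q_0$, we have $\mathbb Ee^{a\langle\xi,\hat y\rangle}\le e^{a^2/2}$ for every $a$. Lemma 1(d), optimized over $a$, gives $\mathbb E_Q\langle\xi,\hat y\rangle\le\sqrt{2bm}$. Combining this with Step 3,

$$\mathbb E_P\langle s,\hat y\rangle\le\sqrt{2b}+\sqrt{2/m}+2\sqrt{b/2}\le\tfrac14.\qquad∎$$

### A.7 Proof for convex objectives

*Proof of Theorem 3.* Use (3) with $\iota=0$, $\beta=32\alpha$ and $m=\lfloor d/4\rfloor$. Put $\theta=(\bar j/\beta,\bar s)$. By Lemma 3(a),

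$$f(x)\ge-\tfrac\beta8\langle\theta,(t,y)\rangle,$$

with equality when $z=u=0$. Hence $\min_{\mathbb B}f=-\beta\|\theta\|/8$.

For the upper bound, take $\hat\theta=(\theta_0,v)$ from Lemma 4. Output $(t,y)=\hat\theta/\|\hat\theta\|$ and $z=u=0$, interpreting $0/0$ as $0$. Since $\|\theta\|-\langle\theta,\hat\theta/\|\hat\theta\|\rangle\le2\|\theta-\hat\theta\|$, the excess risk is at most $22\eta\beta/8<\alpha$.

For the lower bounds, use the datasets of Lemma 5, for which $\theta=(0,s)$. Every method covered by that lemma has average excess risk at least $\frac\beta8\cdot\frac34=3\alpha$. It therefore misses the target $2\alpha$ on some dataset.

Taking instead $m=\lfloor cd/\ln^2d\rfloor$ and $\kappa=1/16$ gives the version with $L=6$. ∎

### A.8 Proof for non-convex objectives

*Proof of Theorem 4.* Use (3) with $\iota=1$, $\beta=d^{-1/2}$ and $m=\lfloor d/4\rfloor$. On $\mathbb B$, the function $8f$ is uniformly within $\beta+\eta$ of

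$$-\bar jt-\langle\bar s,y\rangle+\frac1n\sum_i\tilde h_{s_i}(z,u).$$

Apply Lemma 4, and output the normalization of $(\beta\theta_0,v,0,0)$. The budget is $O(d(p+\ln d))$. For large $d$, the excess risk is at most $(22\eta+2\eta+2\beta)/8\le1/32$.

On the datasets of Lemma 5, we have $8f(0,s,0,0)\le-\beta-1+\eta$ and $8f(\hat x)\ge-\beta-\langle s,\hat y\rangle-\eta$. Every method covered by that lemma therefore has average excess risk at least $(3/4-2\eta)/8>1/16$. ∎

*Proof of Corollary 1.* Theorem 2 gives the upper bounds. Theorem 3 gives a budget ratio of at least $c\min\{\alpha^{-2},d/(p+\ln d)\}$ for $1/d\le\alpha\le1/32$. Theorem 4 gives a ratio of at least $cd/(p+\ln d)$ at $\alpha=1/32$.

To reach smaller $\alpha$, start from these losses at $\alpha=1/d$ and $\alpha=1/32$ respectively, and multiply them by a suitable $a\in(0,1]$. This multiplies every excess risk by $a$. It leaves the available releases unchanged, because the clipping rule $c_k(t)$ for $\ell$ corresponds to the rule $c_k(t/a)/a$ for $a\ell$. The budget ratios are therefore preserved. ∎
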